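# The Cost of Removing the Reversal Effect in Spline Smoothing

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Generalized cross-validation (GCV) and $C_p$ suffer from the reversal effect, in which the criterion acquires a local maximum. Robust GCV (RGCV) makes the effect less likely. We determine the cost of removing it for all data. We consider criteria that are affine in the squared Demmler–Reinsch coefficients, as all of these are, with normal errors and a regular design. If only the penalty is changed, the optimal rate is lost for one of any two functions with different bias exponents. If the residuals may also be reweighted, the cost in Sobolev risk is a constant factor $K^*>1$, uniformly over all functions. For search intervals $[n^{-q_1},n^{-q_0}]$ with $0<2q_0\le q_1<2m$, we find $K^*$ exactly, by a lower bound and a matching convex criterion. As the spline order $m$ increases, $K^*\sim\frac43\{m(1-q_0/q_1)\}^{2/3}$. When reversal is allowed, factors arbitrarily close to 1 are attainable.

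*Key words:* discrepancy principle, generalized cross-validation, lower bound, reversal effect, Sobolev error, spline smoothing

*Running headline:* Reversal-free selection criteria

## 1 Introduction

Suppose that a curve is to be estimated from observations
$$y_i=f(x_i)+\varepsilon_i,\qquad 0\le x_1<\dots<x_n\le1,$$
where the errors are independent $N(0,\sigma^2)$ and $f\in\mathcal W=\mathcal W^{m,2}[0,1]$. The smoothing spline $f_\lambda$ minimizes
$$n^{-1}\sum(y_i-\phi(x_i))^2+\lambda\|\phi^{(m)}\|_{L_2}^2$$
over $\phi\in\mathcal W$. Its accuracy will be measured by the prediction error $T(\lambda)=n^{-1}\sum(f_\lambda-f)^2(x_i)$ and, principally, by the Sobolev error
$$W(\lambda)=\|f_\lambda-f\|^2_{L_2(G)}+\|f_\lambda^{(m)}-f^{(m)}\|^2_{L_2},$$
where $G$ is the limiting design distribution.

Efron (2001) and Kou & Efron (2002) traced the erratic behaviour of $C_p$ and GCV to the reversal effect. In suitable coordinates, the data for which a given $\lambda$ is stationary form a hyperplane. Neighbouring hyperplanes cross, and beyond the crossing the stationary point is a maximum. Stephenson *et al.* (2021) studied the related failure of quasiconvexity for cross-validation in ridge regression.

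Lukas *et al.* (2012) showed that the robust version of $C_p$, which corresponds to RGCV, shrinks the data towards a point outside the reversal region. They also calculated the asymptotic inefficiency of RGCV and modified GCV when the squared bias behaves like $\lambda^p$. For a moderate robustness parameter $\gamma$, reversal becomes rare and little efficiency is lost. This raises the question of whether reversal can be made impossible, and at what cost.

Rules that solve a monotone equation, such as the discrepancy principle, have no reversal. Weighted discrepancies were used for random noise by Blanchard & Mathé (2012). Blanchard *et al.* (2018) found that the noise in the residual limits the range over which sequential stopping rules can adapt. Stankewitz (2020) showed that power weights reduce this noise, but oversmooth if they decay too quickly. For rules based on risk estimation, Cavalier *et al.* (2002) proved sharp oracle inequalities and Li & Werner (2020) proved order optimality in the solution norm. We know of no earlier lower bound on the cost of removing reversal.

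In section 2, we show that the reversal-free criteria with Efron's flat geometry are essentially generalized discrepancy principles. In section 3, we show that no change of penalty can remove reversal without losing a power of $n$, and we find that power. Section 4 contains the main result, which is the exact worst-case Sobolev inefficiency of the best reversal-free affine criteria.

## 2 Geometry of reversal-free criteria

Write the smoothing matrix as $U\operatorname{diag}(a_i)U^T$, where $U$ is orthogonal, $a_i=1/(1+\lambda\tau_i)$ and $0=\tau_1=\dots=\tau_m<\tau_{m+1}\le\dots\le\tau_n$. Put
$$b_i=1-a_i,\qquad g_i=(U^T\boldsymbol f)_i/\sigma,\qquad u_i=(U^T\boldsymbol y)_i^2/\sigma^2=(g_i+\zeta_i)^2,$$
where $\boldsymbol f=(f(x_i))$ and the $\zeta_i$ are independent standard normal variables. From now on, sums are over $i>m$.

**Definition 1.** An *affine criterion* on a compact interval $\Lambda\subset(0,\infty)$ is a function
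$$l_\lambda(\boldsymbol u)=c_0(\lambda)+\sum c_i(\lambda)u_i$$
whose coefficients are nonrandom and continuously differentiable, with derivatives $\dot c_i$ that never vanish simultaneously. Its estimate $\hat\lambda$ is any measurable minimizer over $\Lambda$. The criterion is *reversal-free* if there are no $\boldsymbol u\ge0$ and $\lambda<\lambda'$ with $\dot l_\lambda(\boldsymbol u)>0>\dot l_{\lambda'}(\boldsymbol u)$.

Thus a reversal-free criterion is quasiconvex in $\lambda$ for all data, and
$$\dot l_\lambda(\boldsymbol u)>0\ \Rightarrow\ \hat\lambda\le\lambda,\qquad \dot l_\lambda(\boldsymbol u)<0\ \Rightarrow\ \hat\lambda\ge\lambda. \tag{1}$$

The coefficients may depend on $n$, the design and $\sigma$. The affine class contains $C_p$, robust $C_p$, GCV, RGCV, modified GCV and generalized maximum likelihood. Some restriction of this kind is necessary, since any estimate whatever minimizes the convex function $(\lambda-\hat\lambda)^2$.

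The following result is a version of the aggregation principle for single crossing functions (Quah & Strulovici, 2012).

**Theorem 1.** *Suppose that, for each $\lambda\in\Lambda$, the vector $\boldsymbol d(\lambda)=(\dot c_0,\dot c_{m+1},\dots,\dot c_n)$ has entries of both signs. Then the criterion is reversal-free if and only if there is a continuous function $\mu>0$ such that every entry of $\mu(\lambda)\boldsymbol d(\lambda)$ is nondecreasing.*

*Proof.* See the Appendix.

Expand the rescaled derivative about the point $\boldsymbol 1=(1,\dots,1)$ as
$$\mu(\lambda)\dot l_\lambda(\boldsymbol u)=\sum w_i(\lambda)(u_i-1)-D(\lambda). \tag{2}$$
Then $D=-\mu\dot c_0-\sum w_i$, so theorem 1 gives, for $\lambda<\lambda'$,
$$w_i(\lambda)\le w_i(\lambda'),\qquad D(\lambda)-D(\lambda')\ge\sum\{w_i(\lambda')-w_i(\lambda)\}. \tag{3}$$

Theorem 1 of Lukas *et al.* (2012) places $\boldsymbol 1$ outside the reversal region of $C_p$. Inequality (3) is the margin needed at $\boldsymbol 1$ to exclude reversal on the whole positive orthant. The mean of (2) is $\sum w_ig_i^2-D$, so $D$ is the threshold that the signal must exceed. As $\lambda$ decreases, all the weight removed from the coordinates must be added to this threshold. This is the source of the lower bound in section 4.

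## 3 Asymptotic inefficiency of reversal-free penalties

We make the following assumptions throughout sections 3 and 4.

**Assumption A1.** The empirical distribution function $G_n$ of the design satisfies $\sup|G_n-G|=O(1/n)$, where $G\in C^\infty[0,1]$ and $G'>0$.

**Assumption A2.** The search interval is $\Lambda_n=[n^{-q_1},n^{-q_0}]$, where $0<q_0<q_1<2m$.

Define the inefficiency $I_{EW}=EW(\hat\lambda)/\min_{\Lambda_n}EW(\lambda)$, and define $I_{ET}$ similarly. As in Lukas *et al.* (2012), $EW(\hat\lambda)$ is the risk function evaluated at $\hat\lambda$. Let
$$r=2m,\qquad c_G=\pi^{-1}\int_0^1(G')^{1/r}dx,\qquad \nu_i=c_G\tau_i^{1/r},\qquad N=c_G\lambda^{-1/r}.$$
Then $b_i=b(\nu_i/N)$, where $b(t)=t^r/(1+t^r)$. The interval $\Lambda_n$ corresponds to $N\in[N_0,N_1]$, with $N_k=c_Gn^{q_k/r}$. Also put
$$e_i=(1+\tau_i^{-1})g_i^2,\qquad v=\int_0^\infty\frac{t^r\,dt}{(1+t^r)^2}=\frac{\pi}{r^2\sin(\pi/r)}.$$
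The letters $c$ and $C$ denote positive constants, and $\asymp$ denotes equality up to such constants. The next lemma collects standard estimates (cf. Speckman, 1985) in the form that we need.

**Lemma 1.** *For large $n$, we have $\nu_i\ge ci$ for all $i>m$. If $i\to\infty$ and $i/n\to0$, then $\nu_i/i\to1$. Uniformly in $f\in\mathcal W$ and $\lambda\in\Lambda_n$,*
$$\frac{nc_G^r}{\sigma^2}EW(\lambda)=\Big\{\sum e_i\nu_i^r\,b(\nu_i/N)^2+vN^{r+1}+\delta_f\Big\}(1+o(1)), \tag{4}$$
*where $\delta_f\ge0$ is independent of $\lambda$, and vanishes if $f$ is a natural spline of degree $2m-1$ with knots $x_i$.*

*Proof.* See the Appendix.

Call a criterion a *penalty criterion* if it has the form $\sum b_i^2u_i+P(\lambda)$, or the form $P(\lambda)\sum b_i^2u_i$ with $P>0$. This covers robust $C_p$, RGCV and modified GCV, even when their parameters vary with $n$ and $\lambda$.

Consider two functions $f_1$ and $f_2$ whose squared prediction biases are asymptotic to positive multiples of $\lambda^{p_1}$ and $\lambda^{p_2}$, uniformly on $\Lambda_n$, where $1\le p_1<p_2\le2$. Suppose that the optimal exponents $z_k=r/(rp_k+1)$ lie in $(q_0,q_1)$. Write $I_0=I_{ET}$ and $I_1=I_{EW}$. For statements about $I_1$, suppose also that $p_1>1$ and that, for $f_k$,
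$$EW(\lambda)\asymp\lambda^{p_k-1}+n^{-1}\lambda^{-1-1/r}\quad\text{on }\Lambda_n.$$
These are the power laws considered by Lukas *et al.* (2012).

**Theorem 2.** *For $j\in\{0,1\}$, let*
$$\chi_j=(z_1-z_2)\Big/\left\{\frac r{jr+1}+\frac{r(p_1+1)}{(r-1)(p_1-j)}\right\}.$$
*For any sequence of reversal-free penalty criteria and any $0<\chi<\chi_j$,*
$$\max_{k=1,2}P_{f_k}(I_j>n^\chi)\to1.$$
*Conversely, for a suitable $\kappa$, the criterion $\sum b_i^2u_i+2n^{-\kappa}/\lambda$ is reversal-free and has $I_j=O_P(n^{\chi_j})$ for both functions.*

*Proof.* See the Appendix.

For cubic splines with $p_1=1$ and $p_2=2$, we have $\chi_0=4/75$. The exponent is small, but it rules out a bounded inefficiency, even for a penalty designed with both functions known.

## 4 Sharp asymptotic inefficiency for the Sobolev risk

Fix $N$, and consider a function with a single nonzero coefficient $e_i=N/h$, located at $t=\nu_i/N$. By (4), its risk at $sN$ is asymptotically proportional to
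$$\psi_{t,h}(s)=t^rb(t/s)^2+vhs^{r+1}.$$
Differentiation gives
$$\psi'_{t,h}(s)=(r+1)vs^{r-1}\{hs-h_0(t/s)\},\qquad h_0(t)=\frac{2r\,b(t)^3}{(r+1)v}. \tag{5}$$
The expression in braces increases with $s$. Hence $\psi_{t,h}$ has a unique minimizer, which is $s=1$ when $h=h_0(t)$. The weight $b^3$ is familiar from the rule of Gfrerer (1987) for deterministic noise.

For $K>1$, the choice $N$ is within a factor $K$ of optimal when
$$\psi_{t,h}(1)\le K\psi_{t,h}(s)\quad\text{for all }s>0. \tag{6}$$
This is automatic for $K^{-1/(r+1)}\le s\le1$. Solving for $h$ at the other values of $s$ shows that (6) is equivalent to $h_-(t)\le h\le h_+(t)$, where
$$h_-(t)=\sup_{s\ge1}\varphi(t,s),\qquad h_+(t)=\inf_{0<s<K^{-1/(r+1)}}\varphi(t,s),\qquad \varphi(t,s)=\frac{t^r\{b(t)^2-Kb(t/s)^2\}}{v(Ks^{r+1}-1)}.$$
In particular, $h_-\le h_0\le h_+$. For $0\le\alpha<1$, define
$$L(\alpha,K)=\max_{t>0}t^\alpha h_-(t),\qquad J(\alpha,K)=\int_0^\infty\{L(\alpha,K)t^{-\alpha}-h_+(t)\}_+\,dt. \tag{7}$$

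**Lemma 2.** *The functions $h_\pm$ are positive and continuous, $h_+$ is nondecreasing, and the maximum in (7) is attained. The function $J$ is continuous, and is strictly decreasing in $K$. The equation $J(\alpha,K)=1$ has a unique root $K^*(\alpha)>1$, and*
$$K^*(\alpha)\sim\frac13\Big(\frac{4m}{1-\alpha}\Big)^{2/3}\quad\text{as }m\to\infty. \tag{8}$$

*Proof.* See the Appendix.

Now suppose that $q_1\ge2q_0$, and set
$$\alpha=1-\frac{q_1}{2(q_1-q_0)}\in[0,\tfrac12). \tag{9}$$
Given $K>1$ and $\beta\in(\alpha,\frac12)$, let $L=L(\beta,K)$, $\gamma=J(\beta,K)$ and $M=\lfloor n^{q_1/r}\log n\rfloor$, and put
$$F(t)=\min\{1,\,t^\beta h_+(t)/L\},\qquad \omega_i=(1+\tau_i^{-1})\nu_i^{-\beta}.$$
Define a criterion through its derivative,
$$\dot l_\lambda(\boldsymbol u)=\sum_{i\le M}\omega_i\Big\{F\big((\lambda\tau_i)^{1/r}\big)(\gamma u_i+1-\gamma)-1\Big\}. \tag{10}$$

The constant $c_G$ enters only as a common factor, so $G$ need not be known. The data enter through $\gamma\boldsymbol u+(1-\gamma)\boldsymbol 1$, as they do in robust $C_p$, but here $\gamma$ is determined by the target inefficiency $K$. If $\gamma\le1$, every term in (10) is nondecreasing in $\lambda$, and the criterion is convex for all data.

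**Theorem 3.** *Suppose that assumptions A1 and A2 hold with $q_1\ge2q_0$, and let $K^*=K^*(\alpha)$, with $\alpha$ given by (9).*

*(a) If $K<K^*$, every sequence of reversal-free affine criteria satisfies*
$$\liminf_{n\to\infty}\ \sup_{f\in\mathcal W}P_f(I_{EW}>K)\ge1/200.$$

*(b) For every $K>1$ and $\beta\in(\alpha,\frac12)$, the criterion (10) satisfies*
$$\sup_{f\in\mathcal W}P_f(I_{EW}>K+\eta)\to0\quad\text{for all }\eta>0.$$
*If $K>K^*$ and $\beta$ is sufficiently close to $\alpha$, this criterion is convex for all data, and hence reversal-free.*

*(c) Part (b) remains true when $\sigma^2$ is replaced by the average of $(U^T\boldsymbol y)_i^2$ over $i>n/2$, provided that the supremum is over a set on which $\|f^{(m)}\|_{L_2}/\sigma$ is bounded.*

*Proof.* See the Appendix.

Thus the infimum of the attainable inefficiencies is 1 for affine criteria and $K^*$ for reversal-free affine criteria. From (8) and (9),
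$$K^*\sim\tfrac43\{m(1-q_0/q_1)\}^{2/3}\quad\text{as }m\to\infty.$$
For cubic splines, a rough numerical evaluation of (7), not used in the proofs, gives $K^*\approx1.2$, $1.4$ and $1.9$ for $\alpha=0$, $3/16$ and $1/2$, respectively.

The functions used in part (a) are multiples of single Demmler–Reinsch basis splines, and depend on $n$. By (5), their limiting risk curves have only one minimum. The cost therefore does not arise from competing minima of the risk.

For a fixed function, the comparison in part (b) extends to all values of $\lambda$.

**Corollary 1.** *Under assumption A1, let $K>K^*((2m-1)/(8m))$. There is a sequence of convex affine criteria, not involving $\sigma$, such that*
$$EW(\hat\lambda)\le(K+o_P(1))\inf_{\lambda>0}EW(\lambda)$$
*for every fixed $f\in\mathcal W$ that is not a polynomial of degree less than $m$.*

*Proof.* Take $q_0$ slightly below $r/(3r+1)$ and $q_1$ slightly above $r/(r+1)$. Then $\alpha$ is close to $(2m-1)/(8m)$, so $K>K^*(\alpha)$ and theorem 3(c) applies. It remains to consider $\lambda\notin\Lambda_n$.

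In the decomposition (12) in the Appendix, the squared bias is bounded and increasing in $\lambda$, and the variance is decreasing. The variance tends to infinity at $n^{-q_1}$, whereas the risk is bounded at $n^{-r/(r+1)}$. This excludes $\lambda<n^{-q_1}$.

Since $\sum g_i^2\ge cn$ and $\tau_{m+1}\ge c$, the squared bias at $n^{-q_0}$ is at least $cn^{-2q_0}$. This dominates the variance there, which is $O(n^{-1+q_0(1+1/r)})$. Larger values of $\lambda$ therefore reduce the risk by a factor of at most $1+o(1)$. This completes the proof.

For cubic splines, the constant in corollary 1 is about 1.4. In comparison, the Sobolev inefficiency estimate for RGCV in theorem 3 of Lukas *et al.* (2012) is about 1.8 when $\gamma=0.3$ and $p=1.9$. For every fixed $\gamma$, that estimate tends to infinity as $p\to2$.

We have not determined the sharp constant for the prediction risk, or for intervals with $q_1<2q_0$.

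## 5 Appendix

### Proof of theorem 1

Sufficiency is immediate. For necessity, fix $\lambda<\lambda'$ and write $\boldsymbol d=\boldsymbol d(\lambda)$, $\boldsymbol d'=\boldsymbol d(\lambda')$. By homogeneity and continuity, no $\boldsymbol x\ge0$ satisfies $\boldsymbol d^T\boldsymbol x>0>\boldsymbol d'^T\boldsymbol x$. Thus the convex cone $\{(\boldsymbol d^T\boldsymbol x,-\boldsymbol d'^T\boldsymbol x):\boldsymbol x\ge0\}$ misses the open positive quadrant. Separation gives $\mu,\mu'\ge0$, not both zero, with $\mu\boldsymbol d\le\mu'\boldsymbol d'$. Since both vectors have entries of both signs, $\mu$ and $\mu'$ are positive.

Chaining these inequalities defines a suitable $\mu$ on any finite set containing a fixed point $\lambda_0$, with $\mu(\lambda_0)=1$. The inequality between $\lambda$ and $\lambda_0$ confines $\mu(\lambda)$ to a compact subinterval of $(0,\infty)$ that does not depend on the finite set. Tychonoff's theorem now gives $\mu$ on all of $\Lambda$.

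Finally, a positive entry of $\boldsymbol d(\lambda)$ shows that $\mu(\lambda-)\le\mu(\lambda)\le\mu(\lambda+)$, and a negative entry gives the reverse inequalities. Hence $\mu$ is continuous.

### Proof of lemma 1

Write $\|\cdot\|_n$ and $\|\cdot\|_G$ for the norms of $L_2(G_n)$ and $L_2(G)$. For $k\ge1$, we have the interpolation inequality $\|\phi'\|\le Ck(\|\phi\|+k^{-m}\|\phi^{(m)}\|)$. Integration by parts then gives
$$\big|\|\phi\|_n^2-\|\phi\|_G^2\big|\le C(k/n)\big(\|\phi\|_G^2+k^{-r}\|\phi^{(m)}\|^2\big). \tag{11}$$

The $i$th max–min value of $\|\phi\|_n^2/(\|\phi\|_n^2+k^{-r}\|\phi^{(m)}\|^2)$ on $\mathcal W$ is $(1+k^{-r}\tau_i)^{-1}$. With $G$ in place of $G_n$, it is $(1+k^{-r}\tau_i^\infty)^{-1}$. Here $\tau_i^\infty$ are the eigenvalues of $(-1)^m\phi^{(2m)}=\tau G'\phi$ with natural boundary conditions. They are positive for $i>m$ and satisfy Weyl's law $\tau_i^\infty\sim(i/c_G)^r$.

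Taking $k=i$ in (11) gives $\tau_i/\tau_i^\infty=1+O(i/n)$ for $m<i\le cn$. Together with the monotonicity of $\tau_i$, this proves the statements about $\nu_i$.

Next, use (11) with $k=1$, and decompose $f$ orthogonally into its natural spline interpolant $f_{\rm int}$ and a remainder. Uniformly in $f$ and $\lambda>0$, this gives
$$EW(\lambda)=\Big[\frac{\sigma^2}n\Big\{m+\sum(1+\tau_i)(b_i^2g_i^2+a_i^2)\Big\}+\|(f-f_{\rm int})^{(m)}\|^2\Big](1+O(1/n)). \tag{12}$$
On $\Lambda_n$, Riemann approximation gives $\sum a_i^2=O(N)$ and $\sum\nu_i^ra_i^2\sim vN^{r+1}$, the tails being controlled by $\nu_i\ge ci$. This proves (4).

### Proof of theorem 2

Let
$$Q(\lambda)=\sum\tau_i^{-1}b_i^3u_i=\lambda\sum a_ib_i^2u_i,\qquad R(\lambda)=n^{-1}\sum b_i^2u_i.$$
For the two forms of penalty criterion, $\dot l_\lambda$ has the sign of $Q-Z$ or of $Q-ZR$, respectively, where $Z(\lambda)$ is nonrandom. Under either function, $R\to1$ in probability along any sequence in $\Lambda_n$.

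We have $\{b_i(2\lambda)^2-b_i(\lambda)^2\}/3\le a_ib_i^2\le b_i^2$ and $\sum a_ib_i^2\asymp N$. Therefore, under $f_k$ and for $\lambda,2\lambda\in\Lambda_n$,
$$EQ(\lambda)\asymp n\lambda^{1+p_k}+\lambda^{1-1/r}. \tag{13}$$
Also $\operatorname{var}Q\le4\lambda EQ$, so $Q/EQ\to1$ in probability.

Choose $\chi<\chi'<\chi_j$ and put
$$\lambda=n^{-z_1+\chi'/(p_1-j)},\qquad\lambda'=n^{-z_2-\chi'/(j+1/r)}. \tag{14}$$
The definition of $\chi_j$ gives $\lambda<\lambda'$. It also gives a number $\kappa\in(0,1)$ with $n\lambda^{1+p_1}=o(n^{-\kappa})$ and $n^{-\kappa}=o(\lambda'^{\,1-1/r})$. Any $\hat\lambda\ge\lambda$ has $I_j\ge cn^{\chi'}$ under $f_1$, and so does any $\hat\lambda\le\lambda'$ under $f_2$.

Suppose that the first assertion fails along a subsequence. By (1), both $P_{f_1}(\dot l_\lambda\ge0)$ and $P_{f_2}(\dot l_{\lambda'}\le0)$ are then bounded away from zero. From (13),
$$Z(\lambda)\le Cn\lambda^{1+p_1},\qquad Z(\lambda')\ge c\lambda'^{\,1-1/r}.$$
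Since $1+\kappa<r$, lemma 1 provides an index $i$ with $\tau_i\sim n^{1+\kappa}$. Take $u_i=n$ and all other coordinates zero. At both points in (14), $b_i\to1$, so $R\to1$ and $Q\sim n^{-\kappa}$. Hence $\dot l_\lambda(\boldsymbol u)>0>\dot l_{\lambda'}(\boldsymbol u)$ for large $n$, a contradiction.

For the converse, take $\chi'=\chi_j$ in (14). Then $n\lambda^{1+p_1}=\lambda'^{\,1-1/r}$, and we define $n^{-\kappa}$ to be this common value. The stated criterion has $Z=n^{-\kappa}$, and it is reversal-free because $Q$ is nondecreasing. By (13), with probability tending to one, its minimizer is within a constant factor of $\lambda$ under $f_1$ and of $\lambda'$ under $f_2$. The result follows.

### Proof of lemma 2

For $s\ge1$, the function $\varphi(t,s)$ is continuous, is positive for large $s$, and tends to 0 as $s\to\infty$. On the range defining $h_+$, it extends continuously to $s=0$ and tends to infinity at the other endpoint. These limits are locally uniform in $(t,K)$, so $h_\pm$ are continuous in $(t,K)$. Moreover,
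$$(K-1)t^rb(t)^2/v\le h_+(t)\le Kt^r/v. \tag{15}$$

The derivative of $t^rb(t/s)^2$ with respect to $t^r$ is $3b^2-2b^3$, evaluated at $b=b(t/s)$. This is nonnegative and increasing in $b\in[0,1]$. Hence $t^r\{Kb(t/s)^2-b(t)^2\}$ is nondecreasing for each $s<1$, and so is $h_+$.

With $y=t/s$ and $s\ge1$, we have
$$t^\alpha\varphi(t,s)=\frac{t^{\alpha-1}y^{r+1}\{b(t)^2-Kb(y)^2\}}{v(K-s^{-r-1})}. \tag{16}$$
This is positive only if $b(y)<K^{-1/2}$. Thus $h_-(t)\le\min\{h_0(t),C/t\}$, locally uniformly in $K$, and $L$ is attained and continuous. By (15) and dominated convergence, $J$ is continuous and positive.

As $K$ increases, $L$ decreases strictly and $h_+$ does not decrease. Hence $J$ decreases strictly, and by (15) it tends to 0 as $K\to\infty$.

When $K=1$, we have $\varphi(t,s)\to h_0(t)$ as $s\to1$. Since $h_-\le h_0\le h_+$, it follows that $h_\pm\to h_0$ as $K\downarrow1$. By Fatou's lemma,
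$$\liminf_{K\downarrow1}J\ge\lim_{x\to\infty}\int_0^x\{h_0(x)-h_0(t)\}dt=\frac{2r}{(r+1)v}\int_0^\infty(1-b^3)\,dt=2r+1.$$
This proves the existence and uniqueness of $K^*(\alpha)>1$.

For (8), let $r\to\infty$ with $K=kr^{2/3}$ and $k$ fixed. Where (16) is positive, $y\le\min(1,t)$, so $t^{\alpha-1}y\le1$, and also $y^r=b(y)(1+o(1))$ uniformly. Since $v\sim1/r$ and $\max_{x\ge0}x(1-Kx^2)=2/(3\sqrt{3K})$, we get
$$\limsup L\le2(3k)^{-3/2}.$$
The choice $t=1+r^{-1/2}$, $b(y)=(3K)^{-1/2}$ attains this limit.

By (15), $h_+(t)\to0$ for $t<1$, while $h_+(t)\ge h_0(1)\to\infty$ for $t\ge1$. Therefore $J\to2(3k)^{-3/2}/(1-\alpha)$, and (8) follows from the monotonicity of $J$.

### Proof of theorem 3(a)

We first record a probability bound. Let $X=\sum w_i(u_i-Eu_i)$, for arbitrary real $w_i$, have standard deviation $\varsigma$. The second and fourth cumulants of $u_i$ are $2(1+2g_i^2)$ and $48(1+4g_i^2)$. Hence $\varsigma^2\ge2\sum w_i^2$ and $EX^4\le15\varsigma^4$.

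Hölder's inequality gives $EX_+=E|X|/2\ge\varsigma/(2\sqrt{15})$. On the other hand, $EX_+\le\varsigma/20+\varsigma P(X\ge\varsigma/20)^{1/2}$. The same argument applies to $-X$, so
$$P(X\ge\varsigma/20)\ge1/200,\qquad P(X\le-\varsigma/20)\ge1/200. \tag{17}$$

Suppose, for a contradiction, that $\sup_fP_f(I_{EW}>K)<1/200$ along a subsequence. Choose $K'$ with $\max(1,K)<K'<K^*$, and let $h_\pm$ refer to $K'$. Let $t_*$ maximize $t^\alpha h_-(t)$. By lemma 2, the integrand in (7) is positive precisely on an interval $(0,t_1)$, with $t_1\le t_*$. Since $J(\alpha,K')>1$, there are $\epsilon\in(0,t_1)$ and $\beta<\alpha$, possibly negative, such that
$$\int_\epsilon^{t_1}\{h_-(t_*)(t_*/t)^\beta-h_+(t)\}dt>1. \tag{18}$$

*Step 1: efficiency constrains the weights.* For $t\in[\epsilon,2t_*]$ and $h=h_\pm(t)$, equation (5) places the minimizer of $\psi_{t,h}$ in a fixed interval $[1/\Gamma,\Gamma]$. Since $h_\pm(t)$ are the endpoints of the set defined by (6), we also have $\psi_{t,h}(1)=K'\min\psi_{t,h}$.

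Put $N_a=\Gamma N_0$ and $N_b=N_1/\Gamma$. Fix $N\in[N_a,N_b]$ and an index $i$ with $t=\nu_i/N\in[\epsilon,2t_*]$. Let $f_\pm$ be the natural spline whose only nonzero coefficient is given by $e_i=N/h_\pm(t)$. Let $\hat N$ correspond to $\hat\lambda$. By (4) and (5), for all large $n$, uniformly in these choices:

- under $f_-$, the event $\hat N\le N$ implies $I_{EW}>K$;
- under $f_+$, the event $\hat N\ge N$ implies $I_{EW}>K$.

Write the derivative at $N$ as $\dot l=\sum w_j(u_j-1)-D$. By (1),
$$P_{f_-}(\dot l<0)<1/200,\qquad P_{f_+}(\dot l>0)<1/200. \tag{19}$$
Since $\dot l$ is not identically zero, (17) forces $E_{f_+}\dot l<0<E_{f_-}\dot l$. These means have the form $w_ig_i^2-D$, with the larger $g_i^2$ belonging to $f_-$. It follows that $w_i>0$, $D>0$ and
$$h_-(\nu_i/N)\frac{D}{N}\le\frac{w_i}{1+\tau_i^{-1}}\le h_+(\nu_i/N)\frac DN. \tag{20}$$

Because $w_i>0$ and $\dot l(\boldsymbol 1)=-D<0$, theorem 1 applies on the interval corresponding to $[N_a,N_b]$. Multiplication by $\mu$ preserves (19) and (20). We may therefore assume (3). As functions of $N$, each $w_j$ is then nonincreasing, and $D$ is positive, continuous and nondecreasing.

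*Step 2: noise limits the growth of $D$.* Apply (19) at $N_a$. Since $E_{f_+}\dot l>-D(N_a)$, (17) gives $\varsigma\le20D(N_a)$, and so $\sum w_j(N_a)^2\le200D(N_a)^2$.

At least $cN_b$ indices have $\nu_j/N_b\in[t_*,2t_*]$. For each of them, (20) gives $w_j(N_a)\ge w_j(N_b)\ge cD(N_b)/N_b$. Consequently,
$$D(N_b)\le CN_b^{1/2}D(N_a).$$

Now let $N$ minimize $D(N)N^{\beta-1}$ on $[N_a,N_b]$. Then
$$\Big(\frac{N_a}N\Big)^{1-\beta}\le\frac{D(N)N^{\beta-1}}{D(N_a)N_a^{\beta-1}}\le CN_b^{1/2}\Big(\frac{N_a}{N_b}\Big)^{1-\beta}\to0,$$
by (9) and $\beta<\alpha$. Thus $N/N_a\to\infty$.

*Step 3: absence of reversal requires faster growth.* Consider the indices with $\epsilon N\le\nu_i\le t_1N$. For large $n$, each $N^{(i)}=\nu_i/t_*$ lies in $[N_a,N]$. By monotonicity, (20) and the choice of $N$,
$$\frac{w_i(N_a)}{1+\tau_i^{-1}}\ge h_-(t_*)\frac{D(N^{(i)})}{N^{(i)}}\ge h_-(t_*)\Big(\frac{t_*N}{\nu_i}\Big)^\beta\frac{D(N)}N.$$

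By (3), $D(N)\ge\sum\{w_i(N_a)-w_i(N)\}$, and every term is nonnegative. Keep only the indices under consideration, and use the upper bound in (20) for $w_i(N)$. Division by $D(N)$ gives
$$1\ge\frac1N\sum_{\epsilon N\le\nu_i\le t_1N}(1+\tau_i^{-1})\Big\{h_-(t_*)\Big(\frac{t_*N}{\nu_i}\Big)^\beta-h_+\Big(\frac{\nu_i}N\Big)\Big\}.$$
By lemma 1, the right-hand side converges to the integral in (18), which is a contradiction.

### Proof of theorem 3(b) and (c)

Let
$$h(t)=Lt^{-\beta}F(t)=\min\{h_+(t),Lt^{-\beta}\}.$$
By the definition of $L$, we have $h_-\le h\le h_+$, so (6) holds with $h=h(t)$. Put $F_i=F(\nu_i/N)$ and
$$H(N)=N^{-1}\sum_{i\le M}e_ih(\nu_i/N).$$
Then $\sum_{i\le M}\omega_iF_ig_i^2=L^{-1}N^{1-\beta}H(N)$. Since $1-F$ has bounded support, lemma 1 and (7) give
$$\sum_{i\le M}\omega_i(1-F_i)\sim N^{1-\beta}\int_0^\infty t^{-\beta}(1-F(t))\,dt=\gamma L^{-1}N^{1-\beta}.$$

We control the noise using the ordering of the weights, in the spirit of Kneip (1994). The sequence $F_i$ is nondecreasing in $i$ and lies in $[0,1]$. Summation by parts and Kolmogorov's inequality give
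$$\sup_N\Big|\sum_{i\le M}\omega_iF_i(\zeta_i^2-1)\Big|=O_P(M^{1/2-\beta})=o_P(N_0^{1-\beta}), \tag{21}$$
where the last step uses $\beta>\alpha$.

The tail sums $\sum_{j\le i\le M}\omega_ig_i\zeta_i$ have the joint law of a Brownian motion $B$ at the times
$$\sum_{j\le i\le M}\omega_i^2g_i^2\le C\sum_{j\le i\le M}\omega_ig_i^2.$$
With probability at least $1-2n^{-2}$, we have $|B(x)|\le x/\log n+\log^2n$ for all $x\ge0$. On this event, summation by parts gives, for all $N$,
$$\Big|\sum_{i\le M}\omega_iF_ig_i\zeta_i\Big|\le\frac C{\log n}\sum_{i\le M}\omega_iF_ig_i^2+\log^2n.$$

Combining these estimates, uniformly in $f$ and $N\in[N_0,N_1]$,
$$\dot l_\lambda(\boldsymbol u)=\gamma L^{-1}N^{1-\beta}\{H(N)(1+o_P(1))-1+o_P(1)\}. \tag{22}$$
Fix $\epsilon\in(0,1)$. With probability tending to one, the first order conditions for a minimum therefore imply that $H(\hat N)\le1+\epsilon$ unless $\hat N=N_1$, and that $H(\hat N)\ge1-\epsilon$ unless $\hat N=N_0$.

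Let $B_M(N)=\sum_{i\le M}e_i\nu_i^rb(\nu_i/N)^2$, and take any $N'\in[N_0,N_1]$. Apply (6) with $t=\nu_i/\hat N$ and $s=N'/\hat N$, multiply by $e_i\hat N^r$, and sum over $i\le M$. This gives
$$B_M(\hat N)-KB_M(N')\le H(\hat N)\Delta,\qquad \Delta=v(KN'^{\,r+1}-\hat N^{r+1}). \tag{23}$$
There are three cases.

- If $N'>\hat N$, then $\hat N<N_1$ and $\Delta>0$, so the left-hand side of (23) is at most $(1+\epsilon)\Delta$.
- If $\Delta<0$, then $\hat N>N_0$, so it is at most $(1-\epsilon)\Delta$.
- If $N'\le\hat N$ and $\Delta\ge0$, it is at most $0\le\Delta$, because $B_M$ is nonincreasing.

In every case,
$$B_M(\hat N)+(1-\epsilon)v\hat N^{r+1}\le K\{B_M(N')+(1+\epsilon)vN'^{\,r+1}\}.$$
For $i>M$, we have $b(\nu_i/N)\to1$ uniformly on $[N_0,N_1]$. The remaining terms of (4) thus vary over this interval by a factor of $1+o(1)$. Hence, with probability tending to one uniformly in $f$,
$$I_{EW}\le K\frac{1+\epsilon}{1-\epsilon}+o(1).$$

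If $K>K^*$, then $J(\alpha,K)<1$. By continuity, $\gamma=J(\beta,K)<1$ for $\beta$ close to $\alpha$, and the criterion is convex. This proves (b).

For (c), denote the variance estimate by $\hat\sigma^2$. Since $\sum\tau_ig_i^2\le n\|f^{(m)}\|^2/\sigma^2$, lemma 1 gives $\sum_{i>n/2}g_i^2=O(n^{1-r})$. Hence $\hat\sigma^2/\sigma^2=1+O_P(n^{-1/2})$.

Substitute $\hat\sigma^2$ for $\sigma^2$ in (10) and multiply by $\hat\sigma^2/\sigma^2$. The result is linear in $\boldsymbol u$, and is still nondecreasing in $\lambda$ when $\gamma\le1$. It differs from (10) by
$$O_P(n^{-1/2}M^{1-\beta})=O_P(M^{1/2-\beta}),$$
uniformly in $\lambda$. By (21), this does not affect (22), and the rest of the proof is unchanged.
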